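# FIEDLER'S CONNECTIVITY THEOREM FOR THE LAPLACIAN TENSOR OF A HYPERGRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiedler proved that if a Fiedler vector $\mathbf y$ of a connected graph is thresholded at any level $-t<0$, then the set $\{i:y_i>-t\}$ is connected. We study this property for the Z-eigenvector that Chen, Qi, and Zhang proposed as the Fiedler vector of a connected $k$-uniform hypergraph, where $k\ge4$ is even. Two vertices are regarded as adjacent if they share an edge. After the vector is standardized to have mean zero and variance one, we prove that $\{i:y_i>-t\}$ has at most
$$U_k(t)=1+\frac{k-2}{2(k-1)}\left(\sqrt{1+t^{-2}}-1\right)$$
components. In particular, this set is connected for $t\ge1/\sqrt8$, regardless of the size, the weights, and the order of the hypergraph. For all such $k$ and all $t>0$, there are unweighted hypergraphs with at least $\lfloor U_k(t)-1/k\rfloor$ components. At level zero no restriction survives: every connected bipartite graph with at least one edge is the adjacency graph of the nodal domains of some Fiedler vector. In contrast, the corresponding H-eigenvector of the same tensor obeys Fiedler's theorem unchanged. Finally, the bound gives a test that rejects some spurious local minimizers and returns a better point.

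**Key words.** Fiedler vector, hypergraph partitioning, Laplacian tensor, nodal domain, Z-eigenvector

**AMS subject classifications.** 05C40, 05C50, 05C65, 15A18, 15A69

## 1. Introduction.

Spectral partitioning divides the vertices of a graph by thresholding an eigenvector. It is a standard tool for sparse matrix computation [12] and image segmentation [14]. Its oldest justification is a theorem of Fiedler [7]: if $\mathbf y$ belongs to the second smallest Laplacian eigenvalue of a connected graph, then $\{i:y_i>-t\}$ is connected for every $t>0$. Consequently, both $\{i:y_i\ge0\}$ and $\{i:y_i\le0\}$ are connected.

For even-uniform hypergraphs, Hu and Qi [8] introduced a Laplacian tensor that charges each edge by a $k$th central moment. Chen, Qi, and Zhang [4] normalized this tensor and defined the Fiedler vector as a Z-eigenvector for its second smallest Z-eigenvalue. They computed this vector by a trust region method and applied it to clustering. Their concluding section suggests, without proof, that the resulting clusters are connected. We ask how much of Fiedler's theorem is true for this vector.

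Nodal domain theorems are known for graph Laplacian matrices [5], for Laplacian matrices of signed hypergraphs [17], for graph $p$-Laplacians [15], and for $p$-Laplacians of submodular hypergraphs [10]; see also the survey [6]. In these results, the numerator and the denominator of the Rayleigh quotient have the same degree. A Z-eigenvalue compares a form of degree $k$ with the Euclidean norm, so those arguments do not apply. Moreover, the edge cost of [4, 8] is not submodular.

Problems with unequal degrees have been studied in other settings. Alon, Boppana, and Spencer [1] described the Lipschitz functions of maximum variance on a graph, and Yancey [16] refined their description. Parini and Weth [11] proved unique continuation and symmetry for minimizers of sublinear Neumann problems. Components of superlevel sets of linear eigenfunctions were counted in [3]. To our knowledge, no bound on the number of components of a level set was available for the Fiedler vector of a Laplacian tensor.

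In this paper, we give such a bound and show that it is essentially exact. Let $k\ge4$ be even, and let $C_k(t)$ be the largest number of components of $\{i:y_i>-t\}$ over all standardized Fiedler vectors of all connected weighted $k$-uniform hypergraphs. We prove that
$$\left\lfloor U_k(t)-\tfrac1k\right\rfloor\le C_k(t)\le\lfloor U_k(t)\rfloor\qquad\text{for all }t>0.\tag{1}$$
Thus $C_k(t)$ is determined exactly unless the fractional part of $U_k(t)$ is below $1/k$, and it is always determined to within one. Setting $k=2$ in the formula gives $U_2\equiv1$, which is Fiedler's statement. For even $k\ge4$, connectivity is guaranteed once the threshold is a fixed fraction of a standard deviation below the mean. At the mean itself, the nodal domains can be arranged in any connected bipartite pattern.

The upper bound is proved by reflecting one component and rescaling the others. Reflection of components goes back to the Lipschitz problem in [1], and rescaling of nodal domains is the method of [5, 15]. To use them here, we show that the edge cost does not increase under arbitrary contractions of the real line. Léka [9] proved this property of central moments for monotone contractions, but a reflection is not monotone.

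The paper is organized as follows. Section 2 proves the upper bound and treats H-eigenvectors. Section 3 proves the lower bound and realizes all nodal graphs. Section 4 turns the upper bound into a test for computed eigenvectors. Section 5 concludes, and two technical proofs are placed in the appendices.

## 2. Level sets of a Fiedler vector.

### 2.1. Preliminaries and motivation.

Throughout, $k\ge4$ is even and $G=(V,E,\mathbf w)$ is a connected $k$-uniform hypergraph with $n$ vertices and positive edge weights. Let $d_i=\sum_{e\ni i}w_e$ and $\boldsymbol\delta=[d_i^{1/k}]$. Products, powers, and absolute values of vectors are taken componentwise.

For a vector $\mathbf z$ with arithmetic mean $\bar z$, let $\phi(\mathbf z)=\sum_i(z_i-\bar z)^k$. Define
$$F(\mathbf y)=\sigma\sum_{e\in E}w_e\,\phi(\mathbf y|_e),\qquad \sigma=\frac{k^k}{(k-1)^k+k-1}.$$
The normalized Laplacian tensor of [4] is the symmetric tensor $\widetilde{\mathcal L}$ with $\widetilde{\mathcal L}\mathbf x^k=F([x_i/\delta_i])$. A unit vector $\mathbf x$ is a Z-eigenvector if $\widetilde{\mathcal L}\mathbf x^{k-1}=\lambda\mathbf x$ [13]. It is a *Fiedler vector* if $\lambda$ is the smallest positive Z-eigenvalue. By [4, Theorem 2.6], the Fiedler vectors are the solutions of
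$$\min\{\widetilde{\mathcal L}\mathbf x^k:\ \mathbf x^\top\mathbf x=1,\ \mathbf x^\top\boldsymbol\delta=0\}.\tag{2}$$

It is convenient to change variables. Put
$$\mu_i=\frac{\delta_i^2}{\|\boldsymbol\delta\|^2},\qquad \langle\mathbf v\rangle=\sum_i\mu_iv_i,\qquad \operatorname{Var}\mathbf v=\langle\mathbf v^2\rangle-\langle\mathbf v\rangle^2,\qquad y_i=\frac{\|\boldsymbol\delta\|}{\delta_i}x_i.$$
The constraints in (2) become $\langle\mathbf y\rangle=0$ and $\langle\mathbf y^2\rangle=1$. Such a vector $\mathbf y$ is called *standardized*. Since $F$ is invariant under the addition of constants, a standardized Fiedler vector minimizes
$$R(\mathbf v)=\frac{F(\mathbf v)}{(\operatorname{Var}\mathbf v)^{k/2}}$$
over all nonconstant $\mathbf v$. More generally, every Z-eigenvector with a positive eigenvalue is orthogonal to $\boldsymbol\delta$, and its standardized form satisfies
$$\tfrac1k\nabla F(\mathbf y)^\top\mathbf v=F(\mathbf y)\langle\mathbf y\mathbf v\rangle\qquad\text{for all }\mathbf v\in\mathbb R^n.\tag{3}$$

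Two vertices are *adjacent* if some edge contains both. The *components* of a set $X\subseteq V$ are the connected components of this adjacency relation restricted to $X$. Hence each edge meets at most one component of $X$. We study the sets
$$X_t(\mathbf y)=\{i:y_i>-t\}=\{i:x_i+t\delta_i/\|\boldsymbol\delta\|>0\}.$$
Since $-\mathbf y$ is a Fiedler vector whenever $\mathbf y$ is, our results also apply to $\{i:y_i<t\}$.

*Example* 1. Let $k=4$. Take three large complete hypergraphs of equal size, and join each of them weakly to a much smaller complete hypergraph, the hub. Section 3 shows that, up to sign, a standardized Fiedler vector is close to $1/\sqrt2$ on two of the large blocks, to $-\sqrt2$ on the third, and to $-0.232$ on the hub. The positive vertices therefore form two components. These merge when the threshold passes the value on the hub. We shall see that no 4-uniform hypergraph can delay the merging beyond $t=1/\sqrt{15}\approx0.258$.

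### 2.2. Inequalities for the edge cost.

The cost $\phi$ is not submodular. For instance, when $k=4$, the values of $\sigma\phi$ on 0–1 vectors with one, two, and three ones are $1$, $16/21$, and $1$. The next two lemmas provide a substitute. Vectors $\mathbf f$ and $\mathbf g$ are *similarly ordered* if $(f_i-f_j)(g_i-g_j)\ge0$ for all $i,j$.

**LEMMA 2.1.** *If $\mathbf f$ and $\mathbf g$ are similarly ordered, then $\phi(\mathbf f-\mathbf g)\le\phi(\mathbf f+\mathbf g)$.*

*Proof.* We may assume $\sum_if_i=\sum_ig_i=0$. Write
$$T_i=(f_i+g_i)^k-(f_i-g_i)^k=f_ig_i\,Q(|f_i|,|g_i|),\qquad Q(a,b)=2\sum_{j\text{ odd}}\binom kj a^{j-1}b^{k-j-1}.$$
On $[0,\infty)^2$, the function $Q$ is nonnegative and nondecreasing in each variable. We must show that $\sum_iT_i\ge0$. This is clear if $f_ig_i\ge0$ for all $i$. Otherwise, after exchanging $\mathbf f$ and $\mathbf g$ if necessary, the set $I=\{i:f_i>0>g_i\}$ is nonempty. Let
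$$a=\max_{i\in I}f_i,\qquad b=\max_{i\in I}|g_i|,\qquad c=Q(a,b).$$
We claim that
$$T_i+\tfrac c2(bf_i-ag_i)\ge0\qquad\text{for all }i.\tag{4}$$

If $i\in I$, then $-T_i\le cf_i|g_i|\le\frac c2(bf_i+a|g_i|)$, which is (4).

If $g_i\ge0$, the ordering gives $f_i\ge a$. When $g_i\le b$, both terms in (4) are nonnegative. When $g_i>b$, we have $T_i\ge cag_i$, and (4) follows.

If $f_i\le0$, the ordering gives $g_i\le-b$. When $|f_i|\le a$, both terms in (4) are nonnegative. When $|f_i|>a$, we have $T_i\ge cb|f_i|$, and (4) follows.

These cases cover all indices. The linear terms in (4) sum to zero, so $\sum_iT_i\ge0$. ∎

If $h:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\frac12(\mathbf z+h(\mathbf z))$ and $\frac12(\mathbf z-h(\mathbf z))$ are similarly ordered. Hence Lemma 2.1 gives the contraction property $\phi(h(\mathbf z))\le\phi(\mathbf z)$ mentioned in the introduction.

**LEMMA 2.2.** *If $\mathbf f$ and $\mathbf g$ are similarly ordered, then for all $\alpha,\beta\in\mathbb R$,*
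$$\phi(\alpha\mathbf f+\beta\mathbf g)\le\tfrac1k\nabla\phi(\mathbf f+\mathbf g)^\top(\alpha^k\mathbf f+\beta^k\mathbf g).\tag{5}$$

*Proof.* By Lemma 2.1, the evenness of $\phi$, and continuity, it suffices to consider $\alpha,\beta>0$. Again we assume that $\mathbf f$ and $\mathbf g$ have zero sums. Let $\Phi(\alpha,\beta)=\phi(\alpha\mathbf f+\beta\mathbf g)$, and denote its partial derivatives by subscripts 1 and 2. With $\mathbf u=\alpha\mathbf f+\beta\mathbf g$ and $\widehat{\mathbf u}=\alpha\mathbf f-\beta\mathbf g$, Hölder's inequality and Lemma 2.1 give
$$\frac{4\alpha\beta}{k(k-1)}\Phi_{12}(\alpha,\beta)=\sum_iu_i^{k-2}(u_i^2-\widehat u_i^{\,2})\ge\phi(\mathbf u)-\phi(\mathbf u)^{1-2/k}\phi(\widehat{\mathbf u})^{2/k}\ge0.$$
Thus $\Phi_1(1,\cdot)$ is nondecreasing on $(0,\infty)$. By homogeneity,
$$\frac{d}{d\alpha}\left[\Phi(\alpha,1)-\frac{\alpha^k}k\Phi_1(1,1)\right]=\alpha^{k-1}\left[\Phi_1(1,1/\alpha)-\Phi_1(1,1)\right].$$
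The right-hand side is nonnegative for $\alpha<1$ and nonpositive for $\alpha>1$. So the bracket on the left is largest at $\alpha=1$, where it equals $\Phi_2(1,1)/k$ by Euler's identity. This proves (5) for $\beta=1$. The general case follows by homogeneity. ∎

For a single edge of a graph, (5) corresponds to [15, Lemma 3.7]. We now sum it over the hypergraph.

**COROLLARY 2.3.** *Let $\mathbf z\in\mathbb R^n$. Suppose that $\mathbf s\in\mathbb R^n$ is constant on $\{i:z_i\le0\}$ and on each component of $\{i:z_i>0\}$. Then*
$$F(\mathbf s\mathbf z)\le\tfrac1k\nabla F(\mathbf z)^\top(\mathbf s^k\mathbf z).\tag{6}$$

*Proof.* An edge meets at most one component of $\{i:z_i>0\}$. On this edge, $\mathbf s\mathbf z$ therefore has the form $\alpha\mathbf f+\beta\mathbf g$ with $\mathbf f=\max(\mathbf z,0)$ and $\mathbf g=\min(\mathbf z,0)$. These vectors are similarly ordered. Apply Lemma 2.2 to every edge and add. ∎

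We also need a two-point case of the uniform smoothness of $L_k$; see [2]. We include the short proof.

**LEMMA 2.4.** *Let $\pi_+,\pi_-\ge0$ with $\pi_++\pi_-=1$, and let $0\le\eta<1$. Then*
$$\left[\pi_+(1+\eta)^k+\pi_-(1-\eta)^k\right]^{2/k}\le1+2(\pi_+-\pi_-)\eta+(k-1)\eta^2.$$

*Proof.* Denote the bracket by $p(\eta)$. Hölder's inequality gives $p''\le k(k-1)p^{1-2/k}$. Hence $(p^{2/k})''\le\frac2kp^{2/k-1}p''\le2(k-1)$. The two sides of the asserted inequality have the same value and the same derivative at $\eta=0$. ∎

### 2.3. The connectivity theorem.

The main step applies to any Z-eigenvector with a positive eigenvalue. If a level set has too many components, it produces a vector with a smaller quotient.

**LEMMA 2.5.** *Let $\mathbf y$ be a standardized vector satisfying* (3), *and let $t>0$. Suppose that $X_t(\mathbf y)$ has $r>U_k(t)$ components. Put $\mathbf z=\mathbf y+t\mathbf 1$, and let $B$ be a component for which $m=\sum_{i\in B}\mu_iz_i$ is smallest. Define*
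$$P=\langle\max(\mathbf z,0)\rangle,\qquad M=\langle\max(-\mathbf z,0)\rangle,\qquad \eta=\frac{4mM}{k-2+4PM},$$
*and let $\xi_i=1$ on $X_t(\mathbf y)\setminus B$ and $\xi_i=-1$ elsewhere. Then*
$$\mathbf v=(\boldsymbol\xi+\eta\mathbf 1)|\mathbf z|\tag{7}$$
*is nonconstant and satisfies $R(\mathbf v)<R(\mathbf y)$.*

*Proof.* We have $0<m\le P/r$, and hence $0\le\eta<1$. Moreover,
$$P-M=t,\qquad \langle\mathbf z^2\rangle=1+t^2,\qquad P+M=\langle|\mathbf z|\rangle\le\sqrt{1+t^2}.\tag{8}$$

First, we bound $F(\mathbf v)$. Since $\nabla F(\mathbf z)=\nabla F(\mathbf y)$, (3) and (6) give
$$F(\mathbf s\mathbf z)\le F(\mathbf y)\langle\mathbf s^k\mathbf y\mathbf z\rangle\tag{9}$$
for every $\mathbf s$ allowed in Corollary 2.3. Let $\pi_\pm=\sum_{i:\,\xi_i=\pm1}\mu_iy_iz_i$. Taking for $\mathbf s$ the indicator of $\{i:\xi_i=\pm1\}$ in (9) shows that $\pi_\pm\ge0$. Also, $\pi_++\pi_-=\langle\mathbf y\mathbf z\rangle=1$, and
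$$\pi_+-\pi_-=\langle\boldsymbol\xi\mathbf z^2\rangle-t\langle\boldsymbol\xi\mathbf z\rangle=\langle\boldsymbol\xi\mathbf z^2\rangle-t(P+M-2m).$$
The vector $\mathbf v$ equals $\mathbf s\mathbf z$ for an allowed $\mathbf s$ with $|\mathbf s|=\mathbf 1+\eta\boldsymbol\xi$. By (9) and Lemma 2.4,
$$\left(\frac{F(\mathbf v)}{F(\mathbf y)}\right)^{2/k}\le1+2\eta\langle\boldsymbol\xi\mathbf z^2\rangle-2\eta t(P+M-2m)+(k-1)\eta^2.\tag{10}$$

Second, $\langle\boldsymbol\xi|\mathbf z|\rangle=t-2m$, so
$$\operatorname{Var}\mathbf v=(1+\eta^2)(1+t^2)+2\eta\langle\boldsymbol\xi\mathbf z^2\rangle-\big(t-2m+\eta(P+M)\big)^2.\tag{11}$$
Subtract (10) from (11). The terms containing $\langle\boldsymbol\xi\mathbf z^2\rangle$ cancel. Using $(P+M)^2-t^2=4PM$ and the definition of $\eta$, we obtain
$$\begin{aligned}\operatorname{Var}\mathbf v-\left(\frac{F(\mathbf v)}{F(\mathbf y)}\right)^{2/k}&\ge4m(t-m)+8mM\eta-(k-2+4PM)\eta^2\\&=4m\left(t-m\,\frac{k-2+4tM}{k-2+4PM}\right).\end{aligned}\tag{12}$$

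It remains to show that the last expression is positive. Suppose that it is not. Then
$$r-1\le\frac Pm-1\le\frac{P(k-2+4tM)}{t(k-2+4PM)}-1=\frac{k-2}{t}\cdot\frac{M}{k-2+4M(M+t)}.\tag{13}$$
By (8), $M\le M_*=\frac12(\sqrt{1+t^2}-t)<\frac12$. The derivative of the last fraction in (13) with respect to $M$ has the sign of $k-2-4M^2$, so this fraction increases on $[0,M_*]$. Since $4M_*(M_*+t)=1$, we get
$$r-1\le\frac{(k-2)M_*}{(k-1)t}=U_k(t)-1.$$
This contradicts $r>U_k(t)$. ∎

A Fiedler vector minimizes $R$, so Lemma 2.5 yields our main theorem.

**THEOREM 2.6.** *Let $k\ge4$ be even, and let $\mathbf y$ be a standardized Fiedler vector of a connected weighted $k$-uniform hypergraph. For every $t>0$, the number of components of $\{i:y_i>-t\}$ is at most*
$$U_k(t)=1+\frac{k-2}{2(k-1)}\left(\sqrt{1+t^{-2}}-1\right).$$

**COROLLARY 2.7.** *Under the same assumptions, $\{i:y_i>-t\}$ and $\{i:y_i<t\}$ are connected for all*
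$$t>\tau_k=\frac{k-2}{2\sqrt{(k-1)(2k-3)}},$$
*and $\tau_k<1/\sqrt8$. If no entry of $\mathbf y$ lies in $[-\tau_k,\tau_k]$, then both sign classes of $\mathbf y$ are connected.*

*Proof.* The inequality $U_k(t)<2$ is equivalent to $t>\tau_k$, and $\tau_k<1/\sqrt8$ because $2(k-2)^2<(k-1)(2k-3)$. For the last statement, take $t$ slightly larger than $\tau_k$. ∎

A standardized vector has an entry of modulus at least one. Hence, for $\tau_k<t\le1$, at least one of the two connected sets in Corollary 2.7 is a proper subset of $V$.

*Remark.* The proofs use neither the particular positive masses $\mu_i$ nor the sizes of the edges. Theorem 2.6 therefore also holds for the unnormalized tensor of Hu and Qi [8], and for the graph energy $\sum w_{ij}(y_i-y_j)^k$ under a variance constraint.

### 2.4. H-eigenvectors.

A nonzero real vector $\mathbf x$ is an H-eigenvector if $[\widetilde{\mathcal L}\mathbf x^{k-1}]_i=\lambda x_i^{k-1}$ for all $i$ [13]. With Corollary 2.3 in hand, the usual rescaling argument applies to these vectors. It shows that the loss of connectivity in Example 1 comes from the Euclidean normalization.

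**PROPOSITION 2.8.** *Let $\mathbf x$ be an H-eigenvector for the smallest positive H-eigenvalue of $\widetilde{\mathcal L}$, and put $y_i=x_i/\delta_i$. Then $\{i:y_i>-t\}$ is connected for every $t>0$.*

*Proof.* The eigenvalue equation reads $\frac1k\partial_iF(\mathbf y)=\lambda d_iy_i^{k-1}$. Let $D(\mathbf v)=\min_c\sum_id_i(v_i-c)^k$. The minimum is attained at $c=0$ exactly when $\sum_id_iv_i^{k-1}=0$. By the implicit function theorem, $D$ is smooth at nonconstant vectors. Hence a minimizer of $F/D$, shifted so that $c=0$, solves the eigenvalue equation. Conversely, summing that equation shows that every solution with $\lambda>0$ has $c=0$, and so $\lambda=F/D$. Thus the smallest positive H-eigenvalue is $\lambda=\min F/D$.

Let $\mathbf z=\mathbf y+t\mathbf 1$, and suppose that $\{i:z_i>0\}$ has two components. Choose $\mathbf s$ to be a positive constant on one, a negative constant on the other, and zero elsewhere, such that $\sum_id_i(s_iz_i)^{k-1}=0$. Since $y_i<z_i$ and $k-1$ is odd, (6) gives
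$$F(\mathbf s\mathbf z)\le\lambda\sum_id_is_i^ky_i^{k-1}z_i<\lambda\sum_id_is_i^kz_i^k=\lambda D(\mathbf s\mathbf z).$$
This is a contradiction. ∎

## 3. Sharpness and sign patterns.

### 3.1. From weighted graphs to unweighted hypergraphs.

The masses $\mu_i$ are tied to the degrees, which makes examples hard to design directly. We first remove this restriction.

A *model* is a connected graph $\Gamma$ with edge weights $c_{ab}>0$ and vertex masses $\nu_a\ge0$. The masses sum to one, and at least two of them are positive. Define
$$F_\Gamma(\mathbf u)=\sum_{ab\in E(\Gamma)}c_{ab}(u_a-u_b)^k,\qquad \Sigma=\Big\{\mathbf u:\sum_a\nu_au_a=0,\ \sum_a\nu_au_a^2=1\Big\}.$$

For large $N$, we associate with the model an unweighted $k$-uniform hypergraph $G_N$. Each vertex $a$ is replaced by a block $V_a$ of size $N+\lceil\nu_a^{k/(3k-2)}N^2\rceil$, and every $k$-subset of a block is an edge. Each edge $ab$ is replaced by $\lceil c_{ab}\sqrt N\rceil$ *crossing edges*. Such an edge has one vertex in one of $V_a,V_b$ and $k-1$ vertices in the other. All crossing edges are chosen pairwise disjoint, which is possible for large $N$. We say that $\mathbf y$ is *$\varepsilon$-close* to $\mathbf u$ if $|y_i-u_a|\le\varepsilon$ for all $a$ and all $i\in V_a$.

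**LEMMA 3.1.** *Fix a model and $\varepsilon>0$.*

(i) *For large $N$, every standardized Fiedler vector of $G_N$ is $\varepsilon$-close to a minimizer of $F_\Gamma$ on $\Sigma$.*

(ii) *Let $\mathbf u$ be a strict local minimizer of $F_\Gamma$ on $\Sigma$. For large $N$, problem* (2) *for $G_N$ has a local minimizer whose standardized form is $\varepsilon$-close to $\mathbf u$.*

*Proof.* See Appendix A. ∎

Suppose that $\mathbf y$ is $\varepsilon$-close to $\mathbf u$ and that $|u_a+t|>\varepsilon$ for all $a$. Then $X_t(\mathbf y)$ is a union of blocks, and its components correspond to those of $\{a:u_a>-t\}$ in $\Gamma$.

### 3.2. Stars.

The *star model* with $\ell$ leaves has unit edge weights, mass $1/\ell$ on each leaf, and mass zero on the hub $0$. For $r\ge2$, put
$$t_{k,r}=\frac{r-(r-1)\rho}{\sqrt{r(r-1)}\,(1+\rho)}>0,\qquad \rho=\left(\frac r{r-1}\right)^{1/(k-1)}.\tag{14}$$

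**LEMMA 3.2.** *In the star model with $\ell=2r-1$ leaves, every minimizer has, after a possible change of sign, the values*
$$\sqrt{\tfrac{r-1}{r}}\ \text{ on } r\text{ leaves},\qquad -\sqrt{\tfrac r{r-1}}\ \text{ on } r-1\text{ leaves},\qquad -t_{k,r}\ \text{ on the hub}.$$
*The value on the hub lies strictly between the other two.*

*Proof.* Let $z_j=u_j-u_0$ for the leaves $j$. Then $\mathbf z$ maximizes $(\frac1\ell\sum_jz_j^2-\bar z^2)/(\sum_jz_j^k)^{2/k}$. Stationarity gives
$$\Lambda z_j^{k-1}=z_j-\bar z\qquad\text{for some }\Lambda>0.\tag{15}$$

Suppose that $\bar z=0$. By (15), the nonzero entries have equal modulus. Since $\ell$ is odd, some entry is zero. Replacing it by a small $\eta$ raises the variance by $\eta^2(\ell-1)/\ell^2$ and raises $\sum_jz_j^k$ by only $\eta^k$. This contradicts maximality. So, after a change of sign, $\bar z>0$. Then (15) shows that no entry vanishes.

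Changing the sign of a positive entry $z_j$ affects only $\bar z$. Maximality therefore gives $|\bar z-2z_j/\ell|\ge\bar z$, that is,
$$z_j\ge\ell\bar z\ge3\bar z.\tag{16}$$
The function $\zeta\mapsto(\zeta-\bar z)/\zeta^{k-1}$ is strictly monotone on $(-\infty,0)$ and on $[3\bar z,\infty)$. By (15), the nonconstant vector $\mathbf z$ thus takes exactly one positive and one negative value. After scaling, it has $a$ entries equal to $1$ and $b=\ell-a$ entries equal to $-\rho$.

Summing (15) gives $\rho=(a/b)^\epsilon$, where $\epsilon=1/(k-1)$. Then $\ell\bar z=a-a^\epsilon b^{1-\epsilon}>0$, so $a>b$. By (16) and the arithmetic-geometric mean inequality,
$$1\ge\ell\bar z\ge(1-\epsilon)(a-b)\ge\tfrac23(a-b).$$
Hence $a=r$ and $b=r-1$. The standard deviation of $\mathbf z$ is $\sqrt{ab}\,(1+\rho)/\ell$, and standardizing gives the stated values. ∎

**THEOREM 3.3.** *Let $k\ge4$ be even, $r\ge2$, and $0\le t<t_{k,r}$. There is a connected unweighted $k$-uniform hypergraph such that, for every standardized Fiedler vector $\mathbf y$, one of $X_t(\mathbf y)$ and $X_t(-\mathbf y)$ has exactly $r$ components. Moreover,*
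$$U_k(t_{k,r})<r+\tfrac1k.\tag{17}$$
*Consequently,* (1) *holds.*

*Proof.* The first assertion follows from Lemmas 3.1(i) and 3.2.

For (17), put $\ell=2r-1\ge3$, $\epsilon=1/(k-1)$, and $\theta=\operatorname{artanh}(1/\ell)$. Then $\rho=e^{2\epsilon\theta}$, and (14) becomes
$$t_{k,r}=\frac{\gamma}{\sqrt{\ell^2-1}},\qquad \gamma=1-\ell\tanh(\epsilon\theta)\in(0,1).$$
The power series of $\operatorname{artanh}$ gives $\ell\theta\le1+\frac1{3(\ell^2-1)}$. Since $\tanh(\epsilon\theta)\le\epsilon\theta$, we obtain
$$\gamma\ge(1-\epsilon)\left(1-\frac1K\right),\qquad K=3(k-2)(\ell^2-1).$$
Also $\sqrt{1+t_{k,r}^{-2}}\le\ell/\gamma$. Therefore
$$U_k(t_{k,r})\le\frac{1+\epsilon}2+\frac{\ell K}{2(K-1)}=r+\frac\epsilon2+\frac{\ell}{2(K-1)}.$$
For $\ell\ge3$ and $k\ge4$, we have $K-1\ge8(k-2)\ell-1\ge5(k-1)\ell$. So the right-hand side is at most $r+\frac{3}{5(k-1)}<r+\frac1k$.

Finally, fix $t>0$ and let $r=\lfloor U_k(t)-1/k\rfloor$. If $r\le1$, the lower bound in (1) is trivial. Otherwise, $U_k(t)>U_k(t_{k,r})$ by (17). Since $U_k$ is decreasing, $t<t_{k,r}$, and hence $C_k(t)\ge r$. The upper bound in (1) is Theorem 2.6. ∎

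In particular,
$$\lim_{t\downarrow0}t\,C_k(t)=\frac{k-2}{2(k-1)}.$$
The critical level $\inf\{t>0:C_k(t)=1\}$ lies in $[t_{k,2},\tau_k]$. Both endpoints tend to $1/\sqrt8$ as $k\to\infty$. Thus $1/\sqrt8$ is the smallest level that guarantees connectivity for all even orders at once. Table 1 lists some values.

**TABLE 1.** *Bounds on the critical level, rounded to three decimals.*

| $k$ | 4 | 6 | 8 | $k\to\infty$ |
|---|---|---|---|---|
| lower bound $t_{k,2}$ | 0.232 | 0.280 | 0.301 | 0.354 |
| upper bound $\tau_k$ | 0.258 | 0.298 | 0.314 | 0.354 |

### 3.3. Nodal graphs.

In the star examples, one sign class is still connected. We now show that even this can fail, in every conceivable way.

Let $\mathbf y$ be a standardized vector with no zero entry. Its *nodal domains* are the components of $\{i:y_i>0\}$ and of $\{i:y_i<0\}$. Its *nodal graph* has the nodal domains as vertices, two of them being joined if some edge meets both. This graph is connected and bipartite, and it has at least one edge. For a Fiedler vector of an ordinary graph, it is always a single edge [7].

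**LEMMA 3.4.** *Let $H$ be a connected bipartite graph with at least one edge, and let $\chi_a=\pm1$ mark its two sides. Form $\Gamma$ by attaching a pendant vertex $a'$ to each vertex $a$ of $H$. For small $\eta>0$, there are weights and masses on $\Gamma$ for which the only minimizers of $F_\Gamma$ on $\Sigma$ are $\pm\mathbf u^*$, where $u^*_a=\eta\chi_a$ and $u^*_{a'}=\chi_a$.*

*Proof.* See Appendix B. ∎

**THEOREM 3.5.** *Let $k\ge4$ be even, and let $H$ be a connected bipartite graph with at least one edge. There is a connected unweighted $k$-uniform hypergraph whose Fiedler vectors all have no zero entry and have nodal graph $H$.*

*Proof.* Apply Lemma 3.1(i), with $\varepsilon<\min(\eta,1)$, to the model in Lemma 3.4. The nodal domains are the sets $V_a\cup V_{a'}$. Two of them meet a common edge exactly when the corresponding vertices are adjacent in $H$. ∎

Taking $H=K_{a,b}$ gives exactly $a$ domains of one sign and $b$ of the other, for any $a,b\ge1$.

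## 4. A test for computed eigenvectors.

The trust region method of [4] converges to a Z-eigenvector, which need not be a Fiedler vector. Random restarts are used there to search for a better one. Lemma 2.5 offers a deterministic check that can be run first. We describe it in exact arithmetic.

**Algorithm 1. A level set test.**

1. Input the standardized form $\mathbf y$ of a Z-eigenvector with a positive eigenvalue.
2. Sort its entries. For each $t=-y_i>0$, count the components of $X_t(\mathbf y)$.
3. If some count exceeds $U_k(t)$, return the vector (7), standardized.
4. Otherwise, repeat steps 2 and 3 once with $-\mathbf y$. If no violation is found, report that the test is passed.

Only the listed values of $t$ need to be checked. Indeed, $X_t(\mathbf y)$ is constant on the half-open intervals that end at these values, it equals $V$ beyond them, and $U_k$ is decreasing. All counts are obtained by inserting the vertices in decreasing order into a union-find structure and keeping one inserted vertex for each edge. The total cost is $\mathcal O(k|E|\log n)$.

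By Lemma 2.5, any returned vector has a strictly smaller objective value in (2). Passing the test is necessary for global optimality; we do not claim that it is sufficient. The next result shows that the test rejects some points that no local optimality condition can reject.

**PROPOSITION 4.1.** *Let $k\ge4$ be even, $0<t<t_{k,2}$, and $b\ge1$. There is a connected unweighted $k$-uniform hypergraph for which* (2) *has a local minimizer whose level set $X_t(\mathbf y)$ has exactly $2b$ components.*

*Proof.* Take the star model with $\ell=3b$ leaves, and use the coordinates $z_j=u_j-u_0$. Let $\mathbf z^*$ have $2b$ entries equal to $1$ and $b$ entries equal to $-\rho$, where $\rho=2^{1/(k-1)}$. It satisfies (15) with $\Lambda=(1+\rho)/3>2/3$. Hence it is a critical point of
$$J(\mathbf z)=\frac{2\Lambda}{k\ell}\sum_jz_j^k-\frac1\ell\sum_jz_j^2+\bar z^2.$$
Since $(k-1)\Lambda(z^*_j)^{k-2}>1$ for all $j$, the Hessian of $J$ is positive definite at $\mathbf z^*$. Thus $\mathbf z^*$ is a strict local minimizer of $\sum_jz_j^k$ among vectors with the same variance.

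Standardizing gives a strict local minimizer of $F_\Gamma$ on $\Sigma$. It has the value $-t_{k,2}$ on the hub, $1/\sqrt2$ on $2b$ leaves, and $-\sqrt2$ on the other leaves. Now apply Lemma 3.1(ii). ∎

When $2b>U_k(t)$, Algorithm 1 escapes from this local minimizer in one step.

## 5. Conclusion.

For even $k\ge4$, Fiedler's theorem extends to the Z-eigenvector of the normalized Laplacian tensor with a margin. The level set $\{i:y_i>-t\}$ has at most $U_k(t)$ components, and it is connected for $t>\tau_k$. The bound does not depend on the hypergraph, and it exceeds the true maximum by less than $1+1/k$. Without a margin, the sign partition can have any connected bipartite nodal graph. A partitioning method that requires a connected cluster can therefore either move its threshold beyond $\tau_k$ or use the H-eigenvector.

We have not determined $C_k(t)$ when the two sides of (1) differ. In particular, the exact critical level for a fixed $k$ remains open within the interval $[t_{k,2},\tau_k]$.

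## Appendix A. Proof of Lemma 3.1.

Let $n_a=|V_a|$. Every vertex of $V_a$ has degree $\binom{n_a-1}{k-1}$ or one more. Hence $\sum_{i\in V_a}d_i^{2/k}$ is asymptotic to a constant depending only on $k$ times $n_a^{(3k-2)/k}$. By the choice of $n_a$,
$$\sum_{i\in V_a}\mu_i\to\nu_a\qquad\text{as }N\to\infty.\tag{18}$$

Suppose that a vector equals $u_a$ on each block $V_a$. Then the edges inside blocks cost nothing. By the definition of $\sigma$, each crossing edge between $V_a$ and $V_b$ costs $(u_a-u_b)^k$. Together with (18), this shows that every $\mathbf u\in\Sigma$ has standardized lifts $\widehat{\mathbf u}^N$ satisfying
$$\widehat{\mathbf u}^N\to\mathbf u\ \text{ uniformly on blocks},\qquad F(\widehat{\mathbf u}^N)/\sqrt N\to F_\Gamma(\mathbf u).\tag{19}$$

Conversely, let $\mathbf y^N$ be standardized vectors with $F(\mathbf y^N)=\mathcal O(\sqrt N)$. For $i,j\in e$, we have $\phi(\mathbf y|_e)\ge2^{-k}(y_i-y_j)^k$. Two vertices of a block lie in $\binom{n_a-2}{k-2}\ge N-2$ common edges. So the oscillation of $\mathbf y^N$ on each block tends to zero.

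For each edge $ab$ of $\Gamma$, some corresponding crossing edge has cost $\mathcal O(1)$. Since $\Gamma$ is connected and $\langle\mathbf y^N\rangle=0$, the vectors $\mathbf y^N$ are uniformly bounded. Thus every subsequence has a further subsequence that converges uniformly on blocks to some $\mathbf u'$. By (18), $\mathbf u'\in\Sigma$. Keeping only the crossing edges gives, along this subsequence,
$$F_\Gamma(\mathbf u')\le\liminf F(\mathbf y^N)/\sqrt N.\tag{20}$$

For (i), let $\mathbf y^N$ be Fiedler vectors. Then $F(\mathbf y^N)\le F(\widehat{\mathbf u}^N)$ for every $\mathbf u\in\Sigma$. By (19) and (20), every limit $\mathbf u'$ is a minimizer. This proves (i).

For (ii), decrease $\varepsilon$ so that $\mathbf u$ is the unique minimizer on $\{\mathbf u'\in\Sigma:\|\mathbf u'-\mathbf u\|_\infty\le\varepsilon\}$. Let $\mathbf y^N$ minimize $F$ over the compact set of standardized vectors that are $\varepsilon$-close to $\mathbf u$. This set contains $\widehat{\mathbf u}^N$ for large $N$. By (19) and (20), every limit of $\mathbf y^N$ equals $\mathbf u$. The closeness constraint is therefore inactive for large $N$, and $\mathbf y^N$ is a local minimizer among all standardized vectors. ∎

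## Appendix B. Proof of Lemma 3.4.

Assign distinct powers of two to the edges of $H$, and scale them to numbers $q_e>0$ with $\sum_eq_e=1/2$. Let $m_a=\sum_{e\ni a}q_e$. Then $\sum_am_a=1$ and $\sum_am_a\chi_a=0$.

If $\boldsymbol\omega$ is a vector of signs, then
$$\sum_am_a\omega_a=\sum_{e=ab}q_e(\omega_a+\omega_b).$$
A nonempty signed sum of distinct powers of two is nonzero, and $H$ is connected. Hence
$$\sum_am_a\omega_a=0\quad\text{only if}\quad\boldsymbol\omega=\pm\boldsymbol\chi.\tag{21}$$

For $0<\eta<1$, choose the masses and weights
$$\nu_a=0,\qquad \nu_{a'}=m_a,\qquad c_{aa'}=\frac{m_a}{(1-\eta)^{k-1}},\qquad c_e=\frac{q_e}{(2\eta)^{k-1}}\quad(e\in E(H)).$$
Then $\mathbf u^*\in\Sigma$. For any $\mathbf u$, define slopes $\alpha_a$ and $\beta_e$ by
$$u_{a'}-u_a=(1-\eta)\chi_a\alpha_a,\qquad u_a-u_b=2\eta\chi_a\beta_e\quad(e=ab).$$
All slopes of $\mathbf u^*$ equal one. In this appendix, means and variances are taken with respect to $\nu$. Direct substitution gives
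$$\begin{aligned}F_\Gamma(\mathbf u)&=(1-\eta)\sum_am_a\alpha_a^k+2\eta\sum_eq_e\beta_e^k,\\ \langle\mathbf u^*\mathbf u\rangle&=(1-\eta)\sum_am_a\alpha_a+2\eta\sum_eq_e\beta_e.\end{aligned}\tag{22}$$
In particular, $F_\Gamma(\mathbf u^*)=1$. Let $\mathbf u\in\Sigma$ satisfy $F_\Gamma(\mathbf u)\le1$. We show that $\mathbf u=\pm\mathbf u^*$ if $\eta$ is small.

First, consider any sequence of such vectors with $\eta\to0$. By (22), the $\alpha_a$ are bounded, and the oscillation of $\mathbf u$ on $H$ is $\mathcal O(\eta^{1-1/k})$. Any limit $\boldsymbol\alpha$ therefore satisfies
$$1=\sum_am_a\alpha_a^2-\Big(\sum_am_a\chi_a\alpha_a\Big)^2\le\Big(\sum_am_a\alpha_a^k\Big)^{2/k}\le1.$$
Equality forces $|\alpha_a|=1$ for all $a$ and $\sum_am_a\chi_a\alpha_a=0$. By (21), $\boldsymbol\alpha=\pm\mathbf 1$. Hence, for all small $\eta$ and after a change of sign, we have $\alpha_a\ge1/2$ for every $a$.

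Second, we estimate $\operatorname{Var}(\mathbf u-\mathbf u^*)$ from both sides. Put
$$A=\sum_am_a(\alpha_a-1)^2,\qquad B=\sum_eq_e(\beta_e-1)^2,\qquad h(s)=\tfrac2k(s^k-1)-2(s-1).$$
Since $k\ge4$, we have $\frac2k(s^k-1)\ge\frac12(s^4-1)$, and thus
$$h(s)\ge(s-1)^2+\tfrac12(s^2-1)^2.$$
So $h(s)\ge(s-1)^2$ for all $s$, and $h(s)\ge2(s-1)^2$ for $s\ge1/2$. By (22) and $F_\Gamma(\mathbf u)\le1$,
$$\begin{aligned}\operatorname{Var}(\mathbf u-\mathbf u^*)&=2-2\langle\mathbf u^*\mathbf u\rangle\\&\ge(1-\eta)\sum_am_ah(\alpha_a)+2\eta\sum_eq_eh(\beta_e)\ \ge\ 2(1-\eta)A+2\eta B.\end{aligned}\tag{23}$$

On the other hand,
$$(\mathbf u-\mathbf u^*)_{a'}=(1-\eta)\chi_a(\alpha_a-1)+(\mathbf u-\mathbf u^*)_a.$$
The oscillation of $\mathbf u-\mathbf u^*$ on $H$ is at most $2\eta\sum_e|\beta_e-1|\le\kappa\eta\sqrt B$, where $\kappa$ does not depend on $\eta$. Therefore
$$\operatorname{Var}(\mathbf u-\mathbf u^*)\le\big(\sqrt A+\kappa\eta\sqrt B\big)^2\le\tfrac32A+3\kappa^2\eta^2B.\tag{24}$$
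For small $\eta$, (23) and (24) force $A=B=0$. Then $\mathbf u-\mathbf u^*$ is constant. Both vectors have mean zero, so $\mathbf u=\mathbf u^*$. ∎
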